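# Decomposing Quantitative Temporal Requirements into Local Objectives and Shared Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract-based methods for multi-agent systems with quantitative requirements expect a specification that is already split into local objectives and a shared safety constraint. We study whether such a split can be found automatically from a global LTL[$\mathcal F$] formula with Boolean connectives and rational weighted averages. We prove that it is decidable whether the formula is a sum of local objectives and a bounded shared safety objective. If such a sum exists, even with non-computable real-valued parts, then one with finite-valued $\omega$-regular parts can be computed. These parts are automata and need not be definable in LTL[$\mathcal F$]. The problem is EXPSPACE-complete, and PSPACE-complete for every fixed architecture in which no local objective may refer to all channels. For each such architecture, it becomes undecidable if the sum is replaced by an arbitrary monotone combination of finite-valued parts, or merely by a threshold on their sum.

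## 1 Introduction

The requirements of a multi-agent system (MAS) describe what a team should achieve, while its members are built one at a time. A modular design method must therefore turn a statement about the team into statements about its members.

Dewes and Dimitrova (2023; 2025) develop such methods for the quantitative logic LTL[$\mathcal F$]. Their contracts apply to *compositional specifications*, which combine one local objective per agent with a shared safety requirement. The combination is a monotone function, and in their running example and most of their benchmarks it is a weighted sum. The designer has to supply this form. A formula that lacks it may still be equivalent to one that has it, and the local objectives needed may appear nowhere in its text.

In this paper we ask when this form exists and whether it can be computed. We allow arbitrary *architectures*, which say what each local objective may refer to. An architecture is *non-trivial* if no local objective may refer to everything. For formulas with Boolean connectives and rational weighted averages, we prove three results.

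1. **Sums have an effective characterization** (Theorem 1). A formula is a sum of local objectives and a bounded safety objective exactly when certain finite graphs contain no *obstruction*. In that case, an explicit construction gives finite-valued $\omega$-regular parts.
2. **The complexity is tight** (Theorem 2). Deciding this is EXPSPACE-complete, already for the architectures of Dewes and Dimitrova. It is PSPACE-complete for every fixed non-trivial architecture.
3. **General combinations cannot be recognized** (Theorem 3). For every non-trivial architecture, it is undecidable whether an LTL formula is equivalent to a compositional specification. Thresholds on sums already cause this.

Earlier decomposition results mostly concern conjunction, or its quantitative counterpart, the minimum. They include the safety–liveness decomposition (Alpern and Schneider 1985; Henzinger, Mazzocchi, and Saraç 2023) and the splitting of specifications into independent conjuncts (Finkbeiner, Geier, and Passing 2021). For the minimum there are least candidates for the parts, namely projections and the safety closure, and it suffices to test them. The parts of a sum can cancel, so this approach does not apply. Nor is there an evident bound on how many values they need.

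Closest to our question is the recognizability of $\omega$-automatic relations, which is decidable (Löding and Spinrath 2019; Bergsträßer and Ganardi 2023). It corresponds to Boolean combinations of local objectives over disjoint sets of propositions, with no shared part. Here the shared part is an unknown that can refer to all agents. Our undecidability proof builds on the recent theorem of Barceló, Figueira, and Morvan (2026) on coloring automatic graphs. We use a variant of their graph and show that a shared safety requirement turns their separation problem into a question about a single specification.

The following example shows that similar requirements can behave differently.

**Example 1.1.** A truck and a drone serve a construction site. The truck controls $p$ and the drone controls $q$, each meaning that the vehicle is at the site. Consider
$$\Phi_1=\neg p\ \mathcal U\ (p\wedge q),\qquad \Phi_2=\Diamond(p\wedge q).$$
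The first asks that the truck arrive and that the drone be present at its first arrival. The second asks that they meet at some time. Neither formula is local or a safety property.

However, $\Psi=\Phi_1\vee\Box\neg p$ is a safety property, and $\Phi_1=\Diamond p+\Psi-1$ on every trace. Up to rescaling, $\Phi_1$ is thus the average of a task for the truck and a shared safety constraint. We will see that $\Phi_2$ has no such representation, whatever local objectives are used.

## 2 Preliminaries

**Languages and Automata.** Let $AP$ be a finite set of propositions and $\Sigma=2^{AP}$. A *trace* is a word $w\in\Sigma^\omega$. We write $w[s,t)$ for its factor at positions $s,\dots,t-1$, and $[n]=\{1,\dots,n\}$. We write $w_m\to w$ if every prefix of $w$ is a prefix of almost all $w_m$. The closure $\mathrm{cl}(L)$ consists of the limits of sequences in $L$.

A *graph* has finitely many states, some of them initial, and edges labeled by letters. For a path $\rho$, $\rho(t)$ is its state at time $t$. The set $\mathit{Paths}(q)$ contains the labels of the infinite paths from $q$. We abbreviate strongly connected component by SCC. A *cycle* is any closed path, possibly empty. In a Büchi automaton, $L(q)$ is the language accepted from $q$. Automata are nondeterministic and *complete*: every state has a successor on every letter.

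**Valuations and Safety.** A *valuation* is a function $F:\Sigma^\omega\to\mathbb R$, with range $\mathit{Vals}(F)$. It is *regular* if it takes finitely many values, all rational, each on an $\omega$-regular set.

A valuation is a *safety valuation* if, whenever $F(w)<v$, all traces extending some prefix of $w$ have value below $v$. Equivalently, $w_m\to w$ implies $\limsup_m F(w_m)\le F(w)$. Sums of safety valuations are safety valuations.

**The Specification Language LTL[$\mathcal F$].** This logic (Almagor, Boker, and Kupferman 2016) extends LTL by a set $\mathcal F$ of functions on $[0,1]$. Throughout, $\mathcal F$ consists of $1-x$, $\min$, $\max$, and the averages $\lambda x+(1-\lambda)y$ for rational $\lambda\in[0,1]$ written in binary. We identify a formula with its valuation.

We use two facts from that paper. First, a formula takes finitely many values, each on an LTL-definable set. Second, each of these sets is accepted by a generalized Büchi automaton whose states assign values to the subformulas. For our $\mathcal F$, such states have polynomially many bits, and the automaton can be explored in polynomial space.

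## 3 Decompositions of Multi-Agent Specifications

**Architectures.** An *architecture* consists of a finite set of *channels* and, for each agent $a\in[n]$, a set of channels called its *scope*. Every channel lies in some scope. The architecture is *non-trivial* if no scope contains all channels.

A problem instance assigns each proposition to a channel, and a channel may carry any number of propositions. Let $V_a$ be the set of propositions in the scope of $a$. The *standard architecture* of Dewes and Dimitrova has channels $I,O_1,\dots,O_n$ for the inputs and the agents' outputs, with $V_a=I\cup O_a$. It is non-trivial for $n\ge2$.

The *view* $\pi_a(w)$ is obtained by intersecting every letter of $w$ with $V_a$. A valuation $F$ is *$a$-local* if $F\circ\pi_a=F$.

**Compositional and Additive Specifications.** A *compositional specification* has the form $\mathit{comb}(\varphi_1,\dots,\varphi_n,\Psi)$. Here $\mathit{comb}$ is non-decreasing, each $\varphi_a$ is an LTL[$\mathcal F$] formula over $V_a$, and $\Psi$ is a safety LTL[$\mathcal F$] formula. For sums we begin with no definability restriction on the parts.

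**Definition 1 (Additive Valuation).** A valuation is *additive* if it equals $f_1+\dots+f_n+\psi$, where each $f_a$ is $a$-local and $\psi$ is a bounded safety valuation.

Every compositional specification given by a weighted sum is additive. Conversely, suppose that the parts of an additive $\Phi$ lie in $[-c,c]$. Applying $x\mapsto(x+c)/2c$ to each gives parts in $[0,1]$ whose average is an increasing affine function of $\Phi$.

This rescaling does not change the design problem. A system of finite-state agents *good-enough satisfies* $\Phi$ if, on every input trace, it attains the largest value that any output could attain (Almagor and Kupferman 2020). This depends only on the order of the values.

## 4 Characterizing Additive Specifications

In this section we first remove from $\Phi$ its evident local contributions. We then define *obstructions*, which prevent a decomposition of the remainder, and *alarms*, which provide one when there is no obstruction.

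For $T\subseteq[n]$, let $E_TF$ be $F$ composed with all $\pi_a$, $a\in T$. Thus $E_\emptyset F=F$, and $E_TF$ is $a$-local for every $a\in T$. On a formula, $E_T$ replaces the propositions outside $\bigcap_{a\in T}V_a$ by $\mathsf{false}$. The *residue* of $F$ is
$$\Delta F=\sum_{T\subseteq[n]}(-1)^{|T|}E_TF .$$
This inclusion–exclusion is classical in utility theory (Fishburn 1967). The residue vanishes exactly when $F$ is a sum of local valuations. The difficulty is to decide when a nonzero residue can be absorbed with the help of a safety valuation.

Fix a regular valuation $\Phi$ and let $G=\Delta\Phi$. For each $\theta\in\mathit{Vals}(G)$, choose any Büchi automata $\mathcal A^+_\theta$ and $\mathcal A^-_\theta$ for $\{G\ge\theta\}$ and $\{G<\theta\}$.

**Definition 2 (Shadow Graphs).** Fix $\theta$ and an ordering $a_1,\dots,a_n$ of the agents. The graph $N_0$ is the synchronous product of $\mathcal A^+_\theta$ and $\mathcal A^-_\theta$, without acceptance conditions. For $j\in[n]$, the graph $N_j$ is defined as follows.

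- Its states are the pairs of states of $N_{j-1}$.
- Its initial states are the pairs $(q,q)$ with $q$ reachable in $N_{j-1}$.
- It has an edge $(p,r)\xrightarrow{\sigma}(p',r')$ if $N_{j-1}$ has edges $p\xrightarrow{\sigma}p'$ and $r\xrightarrow{\sigma'}r'$ such that $\pi_{a_j}(\sigma)=\pi_{a_j}(\sigma')$ and $r,r'$ lie in the same SCC.

The *head* of a state is the state of $N_0$ obtained by repeatedly taking the first component.

Intuitively, the second component is a *shadow* execution. Agent $a_j$ cannot distinguish it from the real one, and it can always return to where it started. The nesting ensures that the cycles used for one agent preserve the shadows of the earlier agents.

**Definition 3 (Obstruction).** An *obstruction* consists of a value $\theta$, an ordering of the agents, and an initial state $Q$ of $N_n$ whose head $(p^+,p^-)$ satisfies
$$L(p^-)\cap\mathrm{cl}\big(L(p^+)\cap\mathit{Paths}(Q)\big)\neq\emptyset .$$

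An obstruction is thus a sequence of high-valued traces, all with shadows, that converges to a low-valued trace.

Unfolding the pairs, a state of $N_j$ is a tuple of states of $N_0$ indexed by the sets $T\subseteq\{a_1,\dots,a_j\}$. Its second half has the indices containing $a_j$, and its head has index $\emptyset$. Call a family of words $(w_T)$ *coherent* if $\pi_a(w_T)=\pi_a(w_{T\cup\{a\}})$ whenever $a$ precedes all members of $T$ in the ordering.

**Lemma 1.**

(a) Consider finite paths of $N_0$, indexed by the subsets of $\{a_1,\dots,a_j\}$, with coherent labels $(w_T)$. If all paths with $T\ne\emptyset$ are cycles, then together they form a path of $N_j$ labeled $w_\emptyset$.

(b) Let $Q$ be initial in $N_n$ and $y\in\mathit{Paths}(Q)$. There are times $s_{a_1}\le\dots\le s_{a_n}$ and infinite paths $\rho_T$ of $N_0$ from initial states, with coherent labels, such that:

- $\rho_\emptyset$ is at the head of $Q$ at time $s_{a_n}$ and then reads $y$;
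- if $a$ is the first agent of $T$, then from time $s_a$ on, $\rho_T$ stays in the SCC of $\rho_\emptyset(s_a)$.

**Example 4.1.** Let $P$ be a set of propositions contained in no $V_a$, and let $\Phi=\Diamond\bigwedge_{p\in P}p$. This includes $\Phi_2$ from Example 1.1. Here $G=\Phi$, and both automata for $\theta=1$ can use the same deterministic graph, with a waiting state and a sink.

Let component $T$ read the letter $P\cap\bigcap_{a\in T}V_a$ from the waiting state. These letters are coherent, and only the head leaves that state. By Lemma 1(a), the tuple $Q$ of waiting states has paths labeled $\emptyset^mP\,\emptyset^\omega$ for all $m$. These traces satisfy $\Phi$ and their limit does not, so $Q$ gives an obstruction.

Next we define the local objectives used when there is no obstruction. For a state $q$ of a graph $N$, let $\mathit{Stay}_a(N,q)$ contain the $a$-views of the labels of finite paths from $q$ that remain in its SCC. Let $\mathit{Exit}_a(N,q)$ contain the words over $2^{V_a}$ outside $\mathit{Stay}_a(N,q)$ all of whose proper prefixes are inside it. This language is regular and prefix-free, and it does not contain the empty word.

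**Definition 4 (Alarms).** The *exit languages* of $a$ are the languages $\mathit{Exit}_a(N_j,q)$, over all values $\theta$, orderings, indices $j<n$ and states $q$. Let $B$ be the largest number of states of these graphs. An *alarm* of $a$ is a concatenation of between $1$ and $nB$ exit languages of $a$. A trace $w$ *triggers* the alarm if $\pi_a(w)$ has a prefix in it. Let $r_a(w)$ be the number of alarms of $a$ that $w$ triggers.

There are finitely many alarms, so $r_a$ is a computable regular $a$-local valuation. For $\Phi_1$ and its three-state deterministic automaton, one alarm of the truck is $(\neg p)^*p$. It yields the task $\Diamond p$ of Example 1.1.

We can now state the characterization. Let $\kappa=\max G-\min G$. Let $\gamma$ be the least distance between distinct values of $G$, or $1$ if $G$ is constant.

**Theorem 1 (Additive Decomposition).** For every architecture and every regular valuation $\Phi$, the following are equivalent.

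1. $\Phi$ is additive.
2. Some additive $F$ satisfies $\sup_w|\Phi(w)-F(w)|<\gamma/2^{n+1}$.
3. There is no obstruction.
4. $\psi=G-\kappa\sum_a r_a$ is a safety valuation.

In that case $\Phi=\sum_af_a+\psi$ is a decomposition into computable regular parts, where
$$f_a=\kappa\, r_a+\sum_{T\ne\emptyset,\ \min T=a}(-1)^{|T|+1}E_T\Phi .$$

*Proof Sketch.* If $\Phi$ is additive, then adding bounded local safety valuations to $G$ makes it a safety valuation. Given an obstruction, we insert cycles that make these local valuations almost constant, one agent after another. They can then no longer compensate for the jump of $G$.

Conversely, if $\psi$ is not a safety valuation, then $G$ jumps along a convergent sequence that triggers no additional alarm. Each silent alarm supplies a shadow, and we assemble these shadows into an obstruction. The full proof is in Appendix A. ∎

Hence the local objectives can always be obtained from $\Phi$ by substitution, followed by corrections that reward finite local events. These corrections may require automata.

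**Example 4.2.** Let $\mathit{alt}$ be the LTL formula stating that $q$ holds exactly at the even positions, and let $\Phi=\mathit{alt}\wedge\Diamond(p\wedge q)$. Let $e$ indicate that $p$ holds at some even position. Then $\Phi-e$ is a safety valuation, so $\Phi$ is additive.

Suppose that $\Phi=f_1+f_2+\psi$, where the truck's part $f_1$ is an affine image of an LTL[$\mathcal F$] formula. Setting $q$ to false shows that $-f_1$ is a safety valuation. Among the traces with finitely many $p$, all at odd positions, choose $x$ maximizing $f_1$. Let $x_m$ be $x$ with $p$ added at position $m$.

Safety and maximality give $f_1(x_m)=f_1(x)$ for large odd $m$. The truth value of an LTL formula on $x_m$ is eventually constant, so equality also holds for large even $m$. With $q$ alternating, we get $\psi(x_m)=\psi(x)+1$ for these $m$, contradicting safety.

## 5 Deciding Decomposability

**Procedure for Checking Additivity.** By Theorem 1, it suffices to search for an obstruction. The search explores the shadow graphs on the fly and does not construct the alarms.

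**Theorem 2 (Complexity).** Deciding whether an LTL[$\mathcal F$] formula is additive is EXPSPACE-complete when the architecture is part of the input, and remains so for standard architectures. It is PSPACE-complete for every fixed non-trivial architecture. Both lower bounds hold for LTL formulas.

*Proof Sketch.* A state of $N_n$ has $4^n\cdot\mathrm{poly}(|\Phi|)$ bits, and an obstruction is found by nested reachability tests. For EXPSPACE-hardness, we force exponentially many shadows to carry different addresses, so that each checks one column of a tiling. The full proof is in Appendix B. ∎

**General Combination Functions.** In a sum, the local values count on every trace. A general combination lets the shared requirement mask them, so they only have to be correct where that requirement holds. This makes the problem undecidable.

**Theorem 3 (Undecidability).** Fix a non-trivial architecture. No algorithm, given an LTL formula $\Phi$, answers yes in case (a) and no in case (b):

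(a) $\Phi$ holds exactly when some non-negatively weighted sum of local LTL[$\mathcal F$] formulas and a safety LTL formula exceeds a fixed threshold.

(b) $\Phi\ne\mathit{comb}(f_1,\dots,f_n,\psi)$ for every function $\mathit{comb}$, monotone or not, all finite-valued $a$-local $f_a$, and every finite-valued safety valuation $\psi$.

*Proof Sketch.* Two channels carry a finite sequence of pairs of vertices of a graph derived from a Turing machine. The vertices in each pair must be equal or adjacent, and $\Phi$ asks whether the last pair is adjacent. If the machine rejects, comparing two local ranks answers this. If it accepts, the graph has infinite chromatic number. After a suitable prefix the shared value is constant, and the local values would have to color the graph. Appendix B gives the proof, including the case of overlapping scopes. ∎

**Corollary 1.** For every non-trivial architecture, it is undecidable whether an LTL formula is equivalent to a compositional specification. This remains true if the parts may be regular, or arbitrary finite-valued, valuations. For the standard architecture with $n\ge2$, it is also undecidable whether some compositional specification is good-enough satisfied by exactly the same systems as the formula.

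## 6 Conclusion

We have shown that a global LTL[$\mathcal F$] requirement can be split automatically into a sum of automata-based local objectives and shared safety whenever it is additive. The same task for arbitrary monotone combinations is undecidable. The choice of combination function thus determines whether this first step of contract-based design can be automated. It remains open whether additivity is decidable when the parts must themselves be LTL[$\mathcal F$] formulas, which is a stronger requirement by Example 4.2.

## A Proofs from Section 4

By Definition 2, every initial state $Q$ of $N_n$ has a *history*. It consists of states $q_j$ of $N_j$ and words $v_j$, for $0\le j<n$, such that $Q=(q_{n-1},q_{n-1})$ and $v_j$ labels a path of $N_j$ ending in $q_j$. This path starts at an initial state if $j=0$, and at $(q_{j-1},q_{j-1})$ otherwise.

**Proof of Lemma 1.** (a) We use induction on $j$, the case $j=0$ being trivial. Each half of the family is a path of $N_{j-1}$ by induction. The second half is a cycle, so it stays in one SCC. The halves have labels $w_\emptyset$ and $w_{\{a_j\}}$, which have the same $a_j$-view.

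(b) By induction on $j$, an edge of $N_j$ unfolds into edges of $N_0$ with coherent labels, and each of these, except possibly that of the head, lies inside an SCC.

Take a history of $Q$ and put $s_{a_j}=|v_0\cdots v_{j-1}|$. Stage $j<n$ is the path labeled $v_j$, and stage $n$ is a path from $Q$ labeled $y$. During stage $j$, let $\rho_T$ follow the component with index $T\cap\{a_1,\dots,a_j\}$. The pieces fit together because each new stage begins by duplicating the current state, and their labels are coherent. If $a$ is the first agent of $T$, then $\rho_T$ follows the head until $s_a$ and other components afterwards. From then on it stays in one SCC. ∎

**Lemma 2.** If $F$ is additive, there are bounded $a$-local safety valuations $u_a$ such that $\Delta F+\sum_au_a$ is a safety valuation.

*Proof.* Write $F=\sum_af_a+\psi$. The operators $E_{\{a\}}$ commute, and $\Delta=\prod_a(\mathrm{Id}-E_{\{a\}})$. Hence $\Delta f_a=0$ for all $a$, and $\Delta F=\Delta\psi$. Each $E_T\psi$ is a bounded safety valuation, since taking views preserves convergence. Let $u_a$ be the sum of the $E_T\psi$ with $|T|$ odd and $\min T=a$. Then
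$$\Delta F+\sum_au_a=\sum_{|T|\text{ even}}E_T\psi ,$$
which is a safety valuation. ∎

The choice of cycles in the next proof is a form of the locking-sequence argument of Blum and Blum (1975).

**Lemma 3.** Suppose there is an obstruction with value $\theta$. Let $u_a$ be bounded $a$-local safety valuations and $\varepsilon>0$. Then there are traces $w_m\to w$ such that, for all $m$ and $a$,
$$G(w)<\theta\le G(w_m)\quad\text{and}\quad|u_a(w_m)-u_a(w)|\le\varepsilon .$$

*Proof.* For a finite word $x$, put $\hat u_a(x)=\sup_yu_a(xy)$. This depends only on $\pi_a(x)$ and does not increase when $x$ is extended. Safety gives $u_a(w)=\inf_t\hat u_a(w[0,t))$.

Take a history of the obstruction's state $Q$. For $j=0,\dots,n-1$ in turn, we choose the label $\ell_j$ of a cycle of $N_j$ at $q_j$. Put $x_j=v_0\ell_0\cdots v_{j-1}\ell_{j-1}v_j$ and
$$c_j=\inf\{\hat u_{a_{j+1}}(x_j\ell)\mid \ell\text{ labels a cycle of }N_j\text{ at }q_j\}.$$
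This is finite by boundedness. Choose $\ell_j$ with $\hat u_{a_{j+1}}(x_j\ell_j)\le c_j+\varepsilon$. Finally, let $x=x_{n-1}\ell_{n-1}$.

Fix $y\in\mathit{Paths}(Q)$, and define $y_n=y$ and $y_j=v_j\ell_jy_{j+1}$. We claim that $y_{j+1}$ labels a path of $N_{j+1}$ from $(q_j,q_j)$. This holds for $j=n-1$. If it holds for some $j>0$, the first component is a path of $N_j$ from $q_j$. Prepending the paths labeled $v_j$ and $\ell_j$ proves the claim for $j-1$.

Now let $a=a_{j+1}$, and let $p$ be a finite prefix of $y_{j+1}$. The second component of the path above stays in the SCC of $q_j$. Hence $p$ has the same $a$-view as a prefix of the label $\ell$ of some cycle at $q_j$. Therefore
$$c_j\le\hat u_a(x_j\ell_j\ell)\le\hat u_a(x_j\ell_jp)\le\hat u_a(x_j\ell_j)\le c_j+\varepsilon .$$
Since $xy=x_j\ell_jy_{j+1}$, we obtain $u_a(xy)\in[c_j,c_j+\varepsilon]$ for every $y\in\mathit{Paths}(Q)$.

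Taking heads shows that $x$ labels a path of $N_0$ from an initial state to the head $(p^+,p^-)$ of $Q$. By Definition 3 there are $z_m\in L(p^+)\cap\mathit{Paths}(Q)$ converging to some $z\in L(p^-)$. By König's lemma, $z\in\mathit{Paths}(Q)$ as well. The traces $w_m=xz_m$ and $w=xz$ have the required properties. ∎

**Lemma 4.** If $\psi=G-\kappa\sum_ar_a$ is not a safety valuation, there is an obstruction.

*Proof.* Since $\psi$ is finite-valued, there are $w_m\to w$ with $\psi(w_m)>\psi(w)$ for all $m$. We pass to subsequences without renaming.

For large $m$, the trace $w_m$ triggers every alarm that $w$ triggers. If it triggered one more, the choice of $\kappa$ would give $\psi(w_m)\le\psi(w)$. We may therefore assume:

$(\ast)$ All $w_m$ trigger exactly the same alarms as $w$.

It follows that $G(w_m)>G(w)$. Let $\theta$ be the least value of $G$ above $G(w)$.

We construct the ordering in $n$ rounds. After $j$ rounds we have distinct agents $a_1,\dots,a_j$, which determine $N_j$, a time $s_j$, and the following data.

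1. For every $m$, a path $\rho_m$ of $N_j$ that starts at time $s_j$ and reads $w_m[s_j,\infty)$. These paths start in the same initial state and converge to a path $\rho$ reading $w[s_j,\infty)$.
2. For every agent $a$ not yet chosen, a time $t_a\ge s_j$ and a concatenation $C_a$ of at most $j(B-1)$ exit languages of $a$, with $\pi_a(w[0,t_a))\in C_a$.

*Initialization.* Put $s_0=t_a=0$, and let $C_a$ be the empty concatenation. Fix an accepting run of $\mathcal A^-_\theta$ on $w$. The first component of $\rho_m$ is an accepting run of $\mathcal A^+_\theta$ on $w_m$. Its second component follows the fixed run as long as $w_m$ agrees with $w$, and then continues arbitrarily, which completeness permits. By compactness, a subsequence of these paths converges and has a common initial state. The second component of the limit is the fixed accepting run.

*Round $j+1$.* For every agent $a$ not yet chosen, repeat the following step while possible. If $\pi_a(w[t_a,\infty))$ has a prefix in $X=\mathit{Exit}_a(N_j,\rho(t_a))$, replace $C_a$ by $C_aX$ and add the length of that prefix to $t_a$.

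Along such a prefix $\rho$ leaves its current SCC, since otherwise the prefix would belong to $\mathit{Stay}_a(N_j,\rho(t_a))$. A path never returns to an SCC it has left. Each agent therefore takes at most $B-1$ steps.

Let $a=a_{j+1}$ be an unchosen agent whose resulting time $t_a$ is least. Put $s_{j+1}=t_a$ and $q=\rho(s_{j+1})$. Condition 2 now holds for the remaining agents. Discard finitely many $m$ so that $w_m$ and $\rho_m$ agree with $w$ and $\rho$ up to time $s_{j+1}$.

The language $C_a\cdot\mathit{Exit}_a(N_j,q)$ is an alarm, since it has at most $n(B-1)+1\le nB$ factors. The language $C_a$ is prefix-free, being a concatenation of prefix-free languages. So the only prefix of $\pi_a(w)$ in $C_a$ has length $s_{j+1}$. As no further step was possible, $w$ does not trigger this alarm. By $(\ast)$, neither does $w_m$.

Consequently, every finite prefix of $\pi_a(w_m[s_{j+1},\infty))$ lies in $\mathit{Stay}_a(N_j,q)$. König's lemma gives an infinite path $\eta_m$ from $q$, inside its SCC, whose label has this $a$-view. Pair the suffix of $\rho_m$ from time $s_{j+1}$ with $\eta_m$. The result is a path of $N_{j+1}$ from the initial state $(q,q)$. Passing to a convergent subsequence restores condition 1.

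*Conclusion.* After round $n$, let $Q$ be the common initial state, with head $(p^+,p^-)$. The heads of the current paths are suffixes of the paths chosen at initialization. Hence $w_m[s_n,\infty)\in L(p^+)\cap\mathit{Paths}(Q)$ and $w[s_n,\infty)\in L(p^-)$. This is an obstruction. ∎

**Proof of Theorem 1.** The implication $1\Rightarrow2$ is trivial, and $3\Rightarrow4$ is Lemma 4. The displayed $f_a$ are regular and local, and $\sum_af_a+\psi=\Phi$ by the definition of $\Delta$. This gives $4\Rightarrow1$ and the last assertion.

For $2\Rightarrow3$, let $\delta=\sup|\Phi-F|$ and $\beta=\gamma-2^{n+1}\delta>0$. Then $|G-\Delta F|\le2^n\delta$ everywhere. Take $u_a$ from Lemma 2, so that $H=\Delta F+\sum_au_a$ is a safety valuation. If there were an obstruction, Lemma 3 with $\varepsilon=\beta/(2n)$ would give $w_m\to w$ with
$$H(w_m)-H(w)\ge\gamma-2^{n+1}\delta-n\varepsilon=\beta/2$$
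for all $m$. This contradicts the safety of $H$. ∎

## B Proofs from Section 5

### Proof of Theorem 2

**Upper Bounds.** The residue is a signed sum of $2^n$ formulas obtained from $\Phi$ by substitution. The automata $\mathcal A^\pm_\theta$ guess the values of these formulas, compare the signed sum with $\theta$, and verify the guesses in parallel. A counter turns the generalized acceptance condition into a Büchi condition. Their states have $2^n\cdot\mathrm{poly}(|\Phi|)$ bits, so states of $N_n$ have $4^n\cdot\mathrm{poly}(|\Phi|)$ bits.

We enumerate $\theta$, the ordering and $Q$. Edges and initial states of $N_j$ are recognized by reachability tests in $N_{j-1}$. A product automaton accepts $L(p^+)\cap\mathit{Paths}(Q)$. The closure of its language consists of the labels of its infinite runs through states with nonempty language. Testing whether this closure meets $L(p^-)$ is one more nonemptiness test.

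The reachability tests are nested to depth $n+O(1)$. Applying Savitch's algorithm at each level uses space $2^{O(n)}$ times a polynomial in the input size. This gives both upper bounds.

**PSPACE-Hardness.** Fix a non-trivial architecture, and let $P$ contain one proposition from each channel. The formula $\Phi_P=\Diamond\bigwedge_{p\in P}p$ is not additive, by Example 4.1 and Theorem 1. Let $\chi$ be an LTL formula over fresh propositions of one channel.

If $\chi$ is unsatisfiable, then $\chi\wedge\Phi_P$ is zero and hence additive. Otherwise, fixing the fresh propositions to a model of $\chi$ would turn any decomposition of $\chi\wedge\Phi_P$ into one of $\Phi_P$. So $\chi\wedge\Phi_P$ is additive exactly when $\chi$ is unsatisfiable, which is PSPACE-hard to decide (Sistla and Clarke 1985).

**EXPSPACE-Hardness.** We use exponential corridor tiling, which is EXPSPACE-complete (see van Emde Boas 1997). An instance gives tiles, horizontal and vertical constraints, a first and a last tile, and $k\ge2$ in unary. It asks for a tiling of width $2^k$ and any finite height. We identify column numbers with subsets of $[k]$.

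We use the standard architecture with $k+1$ agents. An input letter is either blank or a pair of a tile and a column. A *block* is a maximal interval of non-blank inputs, and the following blank *closes* it. A closed block is *$A$-correct* if:

- it lists complete rows, with the columns in order and the required first and last tiles;
- it satisfies all horizontal constraints and the vertical constraints in column $A$.

A tiling exists exactly when some block is $A$-correct for all $A\subseteq[k]$.

Agent $i\le k$ outputs an *address* $o_i\subseteq[k]$ and a *flag* $e_i$. Agent $k+1$ outputs a *phase* in $[k+1]$. A finite word is *legal* if the following hold.

- (L1) The phase never decreases.
- (L2) Within a block, the phase $j$ and the addresses are constant. The *parameter* of the block is $A=o_j$ if $j\le k$, and $A=\emptyset$ otherwise. We require $o_i=A\cup\{i\}$ for all $i<j$, and that the block be $A$-correct if it is closed.
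- (L3) Flag $e_i$ is raised only in phase $i$.

A word is *successful* if its last letter closes a block of phase $k+1$ and raises all flags, and lowering the flags of that letter makes the word legal. Let $\Phi$ state that some prefix is successful.

This has an LTL formula of polynomial size. In particular, the vertical constraint says that whenever the column equals the parameter, the next such position in the block, if any, carries a compatible tile. Each comparison with the parameter takes place within one letter.

Every $\pi_a$ erases some flag, so $\Delta\Phi=\Phi$. Only $\theta=1$ can give an obstruction. We base both automata on one deterministic graph, which we identify with $N_0$. It has a sink for success and a sink for all other violations of legality. Every other state records the latest phase. Legal words ending with a blank input in phase $j$ lead to a single state $\mathit{idle}_j$, and $\mathit{idle}_1$ is initial.

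*A tiling gives an obstruction.* Order the agents $1,\dots,k+1$, and put $\min\emptyset=k+1$. Let $b_j$ be the letter with blank input, phase $j$, empty addresses and no flags.

For $0\le j\le k$, let $Q_j$ be the state of $N_j$ with head $\mathit{idle}_{j+1}$ and with component $\mathit{idle}_{\min T}$ for $T\ne\emptyset$. The state $Q_0$ is initial. By Lemma 1(a), $N_j$ has an edge from $(Q_{j-1},Q_{j-1})$ to $Q_j$: the head reads $b_{j+1}$, and every other component $T$ reads $b_{\min T}$. Hence $Q=(Q_k,Q_k)$ is initial in $N_{k+1}$.

For $T\subseteq[k]$, let $y_T$ have as input the tiling followed by a blank. It has phase $\min T$ and addresses $o_i=T\cup\{i\}$ throughout. It raises $e_i$ only at its last letter, and does so exactly when $T\subseteq\{i\}$. Let $y_{T\cup\{k+1\}}$ be $y_T$ with all flags lowered.

This family is coherent. Every member with $T\ne\emptyset$ labels a cycle at $\mathit{idle}_{\min T}$, and $y_\emptyset$ leads from $\mathit{idle}_{k+1}$ to success. Before and after these words, each component $T$ can read $b_{\min T}$ any number of times. By Lemma 1(a), all traces $b_{k+1}^m\,y_\emptyset\,b_{k+1}^\omega$ lie in $\mathit{Paths}(Q)$. They lead to success and their limit does not, so we have an obstruction.

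*An obstruction gives a tiling.* Apply Lemma 1(b) to some $y\in L(p^+)\cap\mathit{Paths}(Q)$, and let $w_T$ be the label of $\rho_T$. The head of $Q$ is not a sink, since both $L(p^+)$ and $L(p^-)$ are nonempty. So $\rho_\emptyset$ reaches success only after all times $s_a$, and no $\rho_T$ with $T\neq\emptyset$ enters a sink.

For $i\le k$, coherence implies that $w_{\{i\}}$ raises $e_i$ at the letter where $w_\emptyset$ succeeds. By (L3) its phase there is $i$. The phase is constant on an SCC, so $\rho_\emptyset(s_i)$ has phase $i$. Thus $s_1<\dots<s_k$, the agents $1,\dots,k$ occur in this order, and the successful block starts no earlier than $s_k$.

All $w_T$ have the same input. For nonempty $T\subseteq[k]$, the block has phase $\min T$ in $w_T$. We claim that its parameter in $w_T$ is $T$. This holds for $T=\emptyset$. If it holds for $T$ and $i<\min T$, then (L2) gives $o_i=T\cup\{i\}$ in $w_T$. By coherence the same holds in $w_{T\cup\{i\}}$, where $o_i$ is the parameter.

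The block is therefore $T$-correct for every $T\subseteq[k]$. By Theorem 1, $\Phi$ is additive exactly when there is no tiling. ∎

### Proof of Theorem 3

The deterministic Turing machines that accept the empty input are recursively inseparable from those that reject it. From a machine $M$ we compute a formula $\Phi_M$ satisfying (a) if $M$ rejects and (b) if $M$ accepts. We assume that the initial state is not halting and is never re-entered.

**The Graph.** This step is a variant of the shift-graph construction of Barceló, Figueira, and Morvan (2026).

Configurations are words and may be padded with tape blanks. For configurations of equal length, $c\vdash d$ means that $d$ is the successor of $c$. Accepting configurations are their own successors, and rejecting ones have none. A *list* is a nonempty comma-separated sequence of configurations. Write $(c_1,\dots,c_m)\rightsquigarrow(d_1,\dots,d_m)$ if:

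- for every $i$, either $c_i\vdash d_i$, or $c_i=d_i$ is initial;
- for some $i$, $c_i$ is initial and $c_i\vdash d_i$.

Related lists are distinct and have equal length. Suppose that $M$ halts, with run $C_0,\dots,C_r$.

If $M$ rejects, let $\mathit{rank}(u)$ be the largest $i$ such that a padding of $C_i$ is an entry of $u$, or $0$ if there is none. Then $u\rightsquigarrow v$ implies $\mathit{rank}(u)<\mathit{rank}(v)$. Indeed, $v$ contains $C_1$, and if $u$ contains $C_i$ with $i\ge1$, then $i<r$ and $v$ contains $C_{i+1}$.

If $M$ accepts, the following holds.

$(\dagger)$ For every $K$ there is a finite set of lists of equal length in which every $K$-coloring has a monochromatic pair $u\rightsquigarrow v$.

To see this, pad $C_0,\dots,C_r$ to a common length. For an $r$-element set $S\subseteq[N]$, let $u_S$ have $N$ entries, the $t$-th being $C_{|S\cap[t]|}$. For $t_1<\dots<t_{r+1}$ we have $u_{\{t_2,\dots,t_{r+1}\}}\rightsquigarrow u_{\{t_1,\dots,t_r\}}$. For large $N$, Ramsey's theorem gives $r+1$ numbers all of whose $r$-element subsets have the same color.

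**The Formula.** Choose a minimal set of channels contained in no scope. It has at least two members, which we call $x,y,z_1,\dots,z_h$, with $h\ge0$. Every agent misses one of them, and each proper subset of them lies in a scope. In the standard architecture, we take $x=O_1$, $y=O_2$ and $h=0$.

Channels $x$ and $y$ carry the list alphabet and a separator $\#$. Each $z_t$ carries one bit, and the other channels carry no propositions. A *cell* is a maximal nonempty $\#$-free interval of $x$ or $y$. It is *selected* if all $z_t$ are true at its first position. We use two properties.

- $\mathit{Safe}$: the channels $x$ and $y$ have $\#$ at the same positions, and in every finite cell their contents $u,v$ satisfy $u=v$ or $u\rightsquigarrow v$.
- $\mathit{Fin}$: channel $x$ is eventually always $\#$.

The first is a safety property. The formula $\Phi_M$ requires $\mathit{Safe}$, $\mathit{Fin}$, the existence of a selected cell, and $u\ne v$ in the last selected cell. These properties are first-order definable, so Kamp's theorem (1968) effectively gives LTL formulas for them.

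**The Rejecting Case.** Let $R_x$ be the rank of the last selected cell of $x$, or $0$ if this is undefined. Define $R_y$ likewise. Their level sets are first-order definable. Since $R_x$ ignores $y$ and $R_y$ ignores $x$, each is local to some agent. Now $\Phi_M$ holds exactly when $\mathit{Safe}$, $\mathit{Fin}$ and $R_x<R_y$ hold, that is, when
$$\big(r-R_x+(r+1)\mathit{Fin}\big)+R_y+(r+1)\mathit{Safe}>3r+2 .$$
The first two summands are non-negative combinations of local LTL formulas, and hence multiples of local LTL[$\mathcal F$] formulas. This proves (a).

**The Accepting Case.** Suppose that $\Phi_M=\mathit{comb}(f_1,\dots,f_n,\psi)$ with finite-valued parts as in (b). Group the agents by a channel they miss. Then $\Phi_M$ is a function of $\psi$ and of maps $g_x,g_y,g_{z_1},\dots,g_{z_h}$, where $g_c$ ignores channel $c$. Let $K$ bound the number of values of each map.

We first make $\psi$ constant. Let $\flat$ be the letter with $\#$ on $x$ and $y$ and all $z_t$ false. Let $\mathcal P$ be the set of finite words $p$ that end in $\flat$ and for which $p\flat^\omega$ satisfies $\mathit{Safe}$. It is closed under concatenation.

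Choose $p\in\mathcal P$ minimizing $\psi(p\flat^\omega)$. Since $\psi$ is a finite-valued safety valuation, we can append enough letters $\flat$ to $p$ that no continuation has a larger value. By minimality, $\psi$ is then constant on all traces $pp'\flat^\omega$ with $p'\in\mathcal P$.

Next, choose $d$ with $2^{d^h}>K^{hd^{h-1}}$ and put $J=[d]^h$. For $h=0$, the set $J$ is a singleton and the inequality reads $2>1$. Fix an order on $J$ and let $K'=K^{|J|}$. For each $i\in J$ in turn, choose a set $X_i$ by $(\dagger)$ for $(K')^{m_i}$ colors, where $m_i=\prod_{i'<i}|X_{i'}|$.

Every $K'$-coloring of $\prod_iX_i$ is constant on some box $\prod_i\{u_i^0,u_i^1\}$ with $u_i^0\rightsquigarrow u_i^1$ for all $i$. Indeed, some related pair in the last factor induces equal colorings of the product of the earlier factors, and we continue by induction.

For $\mathbf u,\mathbf v\in\prod_iX_i$ and $j\in J$, define the trace $\tau(\mathbf u,\mathbf v,j)$ as follows. It starts with $p$, lists the cells $(u_i,v_i)$ in order, each followed by $\flat$, and ends in $\flat^\omega$. Bit $z_t$ is true on cell $i$ exactly when $i_t=j_t$. Cell $j$ is therefore the last selected cell.

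Color $\mathbf u$ by the tuple $\big(g_x(\tau(\mathbf u,\mathbf u,j))\big)_{j\in J}$, and take a monochromatic box. For $b\in\{0,1\}^J$, let $\mathbf u^b=(u_i^{b_i})_i$ and $\tau_{b,j}=\tau(\mathbf u^0,\mathbf u^b,j)$. Then $\Phi_M(\tau_{b,j})=b_j$. On these traces:

- $\psi$ is constant;
- $g_y$ is independent of $b$, because $b$ affects only channel $y$;
- $g_x$ is independent of $b$, because $g_x(\tau_{b,j})=g_x(\tau(\mathbf u^b,\mathbf u^b,j))$ and the box is monochromatic;
- $g_{z_t}$ is independent of $j_t$.

We finish with the counting argument for addressing functions of Babai et al. (2003). The values of the maps $g_{z_t}$, for a fixed $b$ and all $j$, form a table with $hd^{h-1}$ entries. This table determines every $b_j$. Hence $2^{d^h}\le K^{hd^{h-1}}$, contrary to the choice of $d$. This proves (b). ∎

### Proof of Corollary 1

Formulas satisfying (a) are equivalent to compositional specifications, since a threshold on a non-negatively weighted sum is monotone. Formulas satisfying (b) have no finite-valued decomposition. This gives the first two claims.

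For the last claim, note that the standard instances above have $I=\emptyset$. Every ultimately periodic trace is then produced by some system, and a system good-enough satisfies a specification exactly when its trace has maximal value. If $M$ rejects, the specification from (a) is equivalent to $\Phi_M$ and so has the same systems.

Suppose that $M$ accepts and that a compositional $\Phi'$ has the same systems as $\Phi_M$. Since $\Phi_M$ is satisfiable, it holds on an ultimately periodic trace exactly when $\Phi'$ is maximal there. On such traces $\Phi_M$ is thus a function of the parts of $\Phi'$. The accepting case used this assumption only on ultimately periodic traces, so it gives the same contradiction. ∎
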